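# Refuting Monotonicity for Dynamic Treatment Regimes under Truncation by Death

Claude

*Autonomous unpublished manuscript*

## Abstract

Always-survivor analyses of dynamic treatment regimes assume that additional treatment never causes a patient's death. We ask what a sequential trial can reveal about this assumption. The obvious check is that additional treatment does not lower average survival after any history. We characterize exactly when this check is complete. It is complete for two stages. For three stages it must be supplemented by fourteen explicit inequalities, none of them redundant. With four stages, a trial can pass the check and still prove that every patient is harmed by some additional dose. With more stages the missing conditions include Bell inequalities, and deciding whether the data are compatible with monotonicity is NP-complete.

## 1 Introduction

In critical care, treatment is revised as a patient's condition evolves, and some patients die before the outcome of interest is measured. Principal stratification (Frangakis and Rubin, 2002) handles such deaths by comparing treatments among always-survivors. Chu et al. (2023) developed policy learning for this stratum with one decision, and Park et al. (2025) extended it to dynamic treatment regimes (DTRs).

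The extension uses a multi-stage monotonicity assumption: a patient who survives under one treatment sequence also survives when doses are added to it. Park et al. state the assumption for two stages and give formulas for $K$ stages under generalized assumptions. They caution that checking their assumptions gets harder as $K$ grows, but do not examine what a complete check would be.

With one decision, monotonicity can be refuted only by a subgroup in which treatment lowers survival. One might expect the same for a sequential trial, since the assumption says nothing about intermediate covariates. However, a covariate measured between decisions is shared by all the sequences that branch off afterwards. It therefore carries information about their *joint* potential outcomes, and this information can contradict monotonicity even when every conditional average effect is positive.

**Contributions**

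1. We give a necessary and sufficient condition on a design and its monotonicity assumption for average effects to exhaust the testable implications. When the condition fails, nonnegative average effects can coexist with proof that half of the patients violate the assumption (Section 3).
2. For three stages and arbitrary covariates, we give a complete and irredundant list of the further implications (Section 4).
3. We determine, for every $K$, the largest fraction of violators that average effects can conceal. It is $0$ for $K\le2$, $1/2$ for $K=3$, and $1$ for $K\ge4$. We also show that the general problem is NP-complete and requires linear programs of size doubly exponential in $K$ (Section 5).

Section 6 works through a numerical example. Proofs are in Appendix A.1, and supporting details are in Appendix A.2.

## 2 Background and related work

**Notation** A treatment history is a binary word $u=a_1\cdots a_k$ of length $|u|=k\le K$. A *design* $\mathcal T$ is a set of words closed under taking prefixes. Write $\mathcal T_v$ for the words of $\mathcal T$ that extend $v$, including $v$ itself.

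Let $Z^\emptyset=X_1$ be the baseline covariates. For $|u|=k\ge1$, let $Z^u=\dagger$ if the patient would be dead by the end of stage $k$ under $u$. Otherwise $Z^u$ is the next covariate $X_{k+1}^u$, or the outcome $Y^u$ when $k=K$. State spaces are standard Borel, and $\dagger$ is absorbing. Put $S^u=\mathbf 1\{Z^u\ne\dagger\}$, and let $H^u$ collect the $Z^v$ over all prefixes $v$ of $u$. As usual, $A_k$ and $C_k$ denote treatment and censoring.

**Assumption 1.** Causal consistency holds. For each $va\in\mathcal T$ of length $k$, among living, uncensored patients who have followed $v$, the event $\{A_k=a,C_k=0\}$ has positive probability given $H^v$. Given $H^v$, it is also independent of $H^w$ for each $w\in\mathcal T_{va}$.

We maintain Assumption 1 throughout. The g-formula (Robins, 1986) then identifies the law $G_u$ of each $H^u$ as a composition of observed transition kernels. In particular it identifies
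$$s^u(H^v)=\mathbb P(S^u=1\mid H^v),\qquad u\in\mathcal T_v .$$

A *realization* of $G=(G_u)$ is a joint law of $(Z^u)_{u\in\mathcal T}$ under which $H^u\sim G_u$ for every $u$. The true law is a realization. Conversely, take any realization and draw treatment and censoring from the observed propensities using independent noise. The result satisfies Assumption 1 and reproduces the observed law. Thus the data cannot distinguish between realizations.

**Monotonicity** Write $u\preceq w$ if $|w|\le|u|$ and $u_i\le w_i$ for all $i\le|w|$. If $w$ is a prefix of $u$, then $S^u\le S^w$ holds automatically. Every other pair $u\preceq w$ *splits* at a unique word $v$, meaning that $u\in\mathcal T_{v0}$ and $w\in\mathcal T_{v1}$. Let $R$ be any set of such split pairs.

**Assumption 2 ($R$-monotonicity).** $S^u\le S^w$ almost surely for all $(u,w)\in R$.

*Full monotonicity*, denoted $R_K$, uses all words of length at most $K$ and all split pairs. For $K=2$ it is the survival part of Assumption 3 of Park et al. (2025).

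We call a patient a *defier* if $S^u>S^w$ for some $(u,w)\in R$. Let $\delta_R(G)$ be the infimum of the defier probability over realizations. The law $G$ is *compatible* with $R$ if some realization has no defiers.

Let $\le_R$ be the partial order generated by $R$ and the prefix pairs. Compatibility implies
$$s^u(H^v)\le s^w(H^v)\quad\text{a.s., whenever } u\le_R w \text{ splits at } v. \tag{1}$$
When (1) holds we call $G$ *stochastically monotone*. This is the check on average effects: it compares two sequences given everything observed up to the point where they part.

**Related work** Monotone response to a single decision is studied by Manski (1997), and Tian and Pearl (2000) give its sharp implications in the binary case. Fill and Machida (2001), building on Strassen (1965), ask when stochastically ordered laws admit a pointwise ordered coupling. Our first theorem is in the spirit of their question, and we borrow their terminology. In their setting a binary variable poses no obstruction, because one uniform variable couples all the laws. The obstruction here comes from the shared covariates.

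The closest general method is that of Kaido and Ponomarev (2026). They derive inequalities from families of mutually exclusive responses and prove them sharp under a regularity condition, which covers standard monotonicity restrictions. Theorem 4 shows that these inequalities are not sharp for multi-stage monotonicity.

Shahn (2026) sharply bounds the probability that some sequence succeeds, without assuming monotonicity. He couples the branches of the treatment tree backward in time, and we use the same device with several events per branch. Links between causal models and Bell inequalities appear in Pearl (1995) and Robins et al. (2015), where they arise from exclusion restrictions. No exclusion restriction is assumed here.

## 3 When average effects suffice

Call a split pair $u<_R w$ *essential* if no word lies strictly between $u$ and $w$ in $\le_R$. Essential pairs belong to $R$. We call $R$ a *ladder* if, for every $v$, the essential pairs $(u,w)$ that split at $v$ satisfy two conditions: their lower words $u$ form a chain under $\le_R$, and so do their upper words $w$.

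**Theorem 1.** *Let $\mathcal T$ be any design and $R$ any set of split pairs.*

*(i) If $R$ is a ladder, every stochastically monotone $G$ is compatible with $R$.*

*(ii) If $R$ is not a ladder, there is a stochastically monotone $G$ with $\delta_R(G)\ge1/2$. A binary covariate measured at one stage suffices.*

Table 1 applies the criterion. Its last column is verified in Appendix A.2.

*Table 1: Does (1) exhaust the testable implications?*

| Sequences allowed | Comparisons assumed | Is (1) complete? |
|---|---|---|
| All, $K\le2$ | All | Yes |
| All, $K\ge3$ | All, or final survival only | No |
| Start and never stop, $0^i1^j$ | All | Yes |
| One episode, $0^i1^j0^l$ | Final survival only | Yes |
| One episode, $K\ge3$ | All | No |
| All, any $K$ | Last dose only: $S^{v00\cdots0}\le S^{v10\cdots0}$ | Yes |

Even when $R$ is not a ladder, further implications can fail only if some covariate changes the ranking of two survival probabilities.

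**Proposition 1.** *Suppose that for all $va\in\mathcal T$, all $c,d\in\mathcal T_{va}$ and almost every $h$, the difference $s^c(H^{va})-s^d(H^{va})$ is a.s. nonnegative or a.s. nonpositive given $H^v=h$. Then (1) implies compatibility, for any $R$.*

The hypothesis holds when survival does not depend on intermediate covariates. Assumption 4 of Park et al. (2025) imposes this at two stages. We do not impose it, since covariates that change the best continuation are a main reason to use a DTR.

## 4 Complete implications for three stages

Consider $R_3$. For each first treatment $a$, define the following functions of $H^a$, all of which vanish after death:
$$(I_1,I_2,I_3)=(s^{a0},s^{a01},s^{a00}),\qquad (J_1,J_2,J_3)=(s^{a1},s^{a11},s^{a10}).$$
Let $P_a=P_a(H^a)$ be the polytope of $t\in\mathbb R^3$ satisfying
$$I_1+J_2-J_1\le t_1\le I_1,\qquad I_3\le t_3\le I_2,$$
$$\max(t_3,\ t_1-J_2+J_3)\le t_2\le\min(J_3,\ t_1+t_3-I_2).$$
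Its points are the possible conditional means of $(S^{a0}S^{a11},\,S^{a0}S^{a10},\,S^{a01}S^{a10})$.

Let $\Delta I_k$ and $\Delta J_k$ be the corresponding effects of the first treatment given $X_1$. For example, $\Delta I_2=s^{101}(X_1)-s^{001}(X_1)$. Let $D=D(X_1)$ be the polytope
$$0\le t_1\le\Delta I_1+\Delta J_2,\qquad 0\le t_2\le\Delta I_1+\Delta J_3,\qquad 0\le t_3\le\Delta I_2+\Delta J_3,$$
$$t_2-t_1\le\Delta J_3,\qquad t_3-t_2\le\Delta I_2 .$$
Finally, let $\Lambda$ consist of the fourteen linear forms
$$\pm\{\,t_1,\ \ t_3,\ \ t_2,\ \ t_2-t_1,\ \ t_2-t_3,\ \ t_2-t_1-t_3,\ \ 2t_2-t_1-t_3\,\}.$$

**Theorem 2.** *A law $G$ is compatible with $R_3$ if and only if it is stochastically monotone and, almost surely,*
$$\mathbb E\Big[\max_{P_1}\ell\,\Big|\,X_1\Big]-\mathbb E\Big[\min_{P_0}\ell\,\Big|\,X_1\Big]\ \ge\ \min_D\ell\qquad\text{for all }\ell\in\Lambda. \tag{2}$$
*For each of the fourteen inequalities, some stochastically monotone law violates it and satisfies the other thirteen.*

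*If nobody dies before the last stage, the two inequalities for $\ell=\mp t_3$ suffice. They read*
$$\mathbb E\big[\max(s^{001},s^{010})(H^0)\mid X_1\big]\le\mathbb E\big[\min(s^{111},\,s^{101}+s^{110}-s^{100})(H^1)\mid X_1\big], \tag{3}$$
$$\mathbb E\big[\max(s^{000},\,s^{001}+s^{010}-s^{011})(H^0)\mid X_1\big]\le\mathbb E\big[\min(s^{101},s^{110})(H^1)\mid X_1\big]. \tag{4}$$

The list is the same whatever the dimension or support of the covariates. The left side of (3) is the survival probability of the best regime that skips the first dose and uses $H^0$ to time a single later dose. Monotonicity thus places a ceiling on the gain from tailoring treatment.

## 5 Four or more stages

We next measure how much the check (1) can miss.

**Theorem 3.** *The maximum of $\delta_{R_K}(G)$ over stochastically monotone laws $G$ equals $0$ for $K\le2$, equals $1/2$ for $K=3$, and equals $1$ for $K\ge4$.*

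The extremal laws in Theorems 1 and 3 have some survival probabilities equal to zero or one. Appendix A.2 shows that the same values are approached by laws with positive transition probabilities and strict inequality in (1).

For larger $K$ we use notions from the study of Bell inequalities (Fine, 1982). A *behavior* with $n$ settings is an array $b=(b_{ij})_{i,j\le n}$ of laws on $\{0,1\}^2$ whose first margin depends only on $i$ and whose second margin depends only on $j$. It is *local* if there are jointly distributed binary variables $L_1,\dots,L_n,M_1,\dots,M_n$ with $(L_i,M_j)\sim b_{ij}$. Bell inequalities are the linear inequalities satisfied by all local behaviors.

**Theorem 4.** *Let $m\ge2$, $K=2m+2$ and $n=\binom m{\lfloor m/2\rfloor}$. There is an injective affine map $b\mapsto G^b$ from behaviors with $n$ settings to stochastically monotone laws with a single four-valued covariate, such that $G^b$ is compatible with $R_K$ if and only if $b$ is local. Moreover:*

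*(i) Deciding compatibility with full monotonicity is NP-complete when $G$ is given as a complete table of rational probabilities.*

*(ii) On these state spaces, any linear program whose feasible set projects onto the compatible laws has at least $1.5^{\,n}$ inequalities.*

*(iii) For $m\ge3$, some $G^b$ is incompatible with $R_K$ but compatible with every $R\subset R_K$ that has fewer than $n/4$ pairs.*

*(iv) Every $G^b$ satisfies the inequalities of Kaido and Ponomarev (2026). That is, if a family of pairs (treatment sequence, trajectory) has no two members that can belong to the same monotone patient, then their probabilities sum to at most one.*

Since $n$ is of order $2^{K/2}/\sqrt K$, the bound in (ii) is doubly exponential in $K$. Nonlocal behaviors exist for $n=2$ (Clauser et al., 1969). Hence (iv) shows that inequalities based on mutually exclusive responses are incomplete already at $K=6$.

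## 6 Numerical example

Table 2 describes a three-stage trial with no baseline covariates and no deaths before the last stage. The covariate $X_2$ is a fair coin. Every added dose raises survival by at least five percentage points, given the history at that decision and for any fixed later treatment.

*Table 2: Final survival probabilities (%).*

| $a_2a_3$ | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| $a_1=0$, $X_2=0$ | 10 | 70 | 20 | 75 |
| $a_1=0$, $X_2=1$ | 10 | 20 | 70 | 75 |
| $a_1=0$, average | 10 | 45 | 45 | 75 |
| $a_1=1$, either $X_2$ | 45 | 50 | 50 | 80 |

Nevertheless, (3) fails. Let $\pi$ assign $001$ when $X_2=0$ and $010$ when $X_2=1$. Then 70% of patients survive under $\pi$, and monotonicity would require each of them to survive under $101$ or $110$. But the survivors of these two sequences each make up 50% of patients, and both groups would contain the 45% who survive under $100$. Their union could then cover at most 55%.

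The contrast $S^\pi+S^{100}-S^{101}-S^{110}$ is at most $0$ for monotone patients and at most $2$ for anyone. Its mean is $0.15$, so at least 7.5% of patients are defiers. By Proposition 1, the evidence disappears if $X_2$ is discarded.

With $N$ patients and equal randomization, the four survival rates are estimated from disjoint groups of about $N/8$ patients. The estimated contrast has asymptotic variance $7.66/N$. By the normal approximation, a one-sided 5% test with $\pi$ prespecified has 80% power at $N\approx2100$.

## 7 Discussions

**Consequences for always-survivor analyses** The principal score needs less than full monotonicity. Under the last-dose assumption in Table 1, removing doses from last to first gives $S^{0\cdots0}\le S^u$ for every sequence $u$. The probability of being an always-survivor given $X_1$ is then $s^{0\cdots0}(X_1)$, which for $K=2$ is the expression of Park et al. (2025). By Theorem 1, this weaker assumption is compatible with every law that passes (1). A failure of (2) therefore refutes full monotonicity without refuting this formula for the principal score.

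**Practical considerations** Each choice of branches for the maxima and minima in (3) or (4) gives a valid linear inequality. The branches can be learned on one part of the data and the inequality tested on the rest. A poor choice costs power but not validity.

Our theorems concern population laws, and we have not studied optimal tests. Compatibility means only that monotonicity cannot be refuted. It does not show that monotonicity is true.

## A Appendix

### A.1 Proof of theoretical results

We use the finite case of Strassen (1965, Theorem 11). For laws $\mu_0,\mu_1$ on a finite partially ordered set,
$$\min_{\sigma_0\sim\mu_0,\ \sigma_1\sim\mu_1}\mathbb P(\sigma_0\not\le\sigma_1)=\max_{W}\{\mu_0(W)-\mu_1(W)\}, \tag{5}$$
where $W$ ranges over up-sets, that is, upward closed sets.

The constructions below are measurable in the history. Each new conditioning is on a finite-valued variable. Each choice is of a vertex of a polytope with a fixed constraint matrix, and we take the first feasible or optimal basis in a fixed list.

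#### A.1.1 Proof of Theorem 1 and Proposition 1

A family of events is *nested* if any two of them are ordered by inclusion up to null sets. Within a nested family, $\mathbb P(E)\le\mathbb P(F)$ implies $E\subseteq F$ almost surely.

**Lemma 1.** *Let $\xi_0,\xi_1$ be random elements and $f_0,f_1$ finite-valued functions. Any coupling of $f_0(\xi_0)$ and $f_1(\xi_1)$ extends to a coupling of $\xi_0$ and $\xi_1$. In particular, given a finite nested family of events for each $\xi_a$, some coupling makes the union of the two families nested.*

*Proof.* Draw the two values from the given coupling, then draw each $\xi_a$ conditionally on its value. For the second claim, the indicators of nested events $E_i$ have the same joint law as $(\mathbf 1\{\eta\le\mathbb P(E_i)\})_i$ with $\eta$ uniform on $[0,1]$. Use the same $\eta$ for both families. ∎

**Lemma 2.** *Let $v0,v1\in\mathcal T$, and let $\mu_a$ be a law on the up-sets $B$ of $(\mathcal T_{va},\le_R)$. Suppose that*
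$$\mu_0(c\in B)\le\mu_1(d\in B)\quad\text{whenever } c\le_R d \text{ splits at } v. \tag{6}$$
*Then there is a stochastically monotone $G$ such that, in every realization, $B_a=\{u\in\mathcal T_{va}:S^u=1\}$ has law $\mu_a$.*

*Proof.* Draw $B_a\sim\mu_a$ and let $Z^{va}=B_a$, reading the empty set as $\dagger$. Put $S^u=\mathbf 1\{u\in B_a\}$ on $\mathcal T_{va}$, and make all other covariates constant.

Call $u$ *good* if $u_i\ge v_i$ for all $i\le\min(|u|,|v|)$. Outside the two branches $\mathcal T_{v0}$ and $\mathcal T_{v1}$, let $S^u=1$ exactly when $u$ is good. Death is absorbing, because prefixes of good words are good and $B_a$ is closed under prefixes within its branch.

Let $G$ be the resulting family of path laws. In any realization, $S^u$ for $u\in\mathcal T_{va}$ is the same function of $Z^{va}$, so $B_a\sim\mu_a$.

It remains to check (1) for a split pair $u\le_R w$. If $u$ is not good, then $S^u=0$. If $u$ is good, so is $w$, and $S^w=1$ unless $w$ lies in one of the two branches. In that case $|u|\ge|w|>|v|$ and $v_i\le u_i\le w_i=v_i$ for $i\le|v|$, so $u$ lies in one of them too. If the two words share a branch, then $S^u\le S^w$ because $B_a$ is an up-set. Otherwise the pair splits at $v$, and (6) applies. ∎

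*Proof of Theorem 1(i).* By backward induction on $v$, we construct a conditional law of $(Z^u)_{u\in\mathcal T_v}$ given $H^v=h$ with two properties. It has the path laws prescribed by $G$. For almost every $h$, it satisfies $S^u\le S^w$ for all $u\le_R w$ in $\mathcal T_v$. There is nothing to do at a leaf.

For each child $va$ of $v$, draw $Z^{va}$ from its transition kernel, and draw the rest of the branch from the law already constructed. Each branch is then monotone. If $v$ has one child, the step is complete.

Otherwise, consider the essential pairs that split at $v$. Their lower words form a chain in a monotone branch, so the corresponding survival events are nested given $h$. The same holds for their upper words. Couple the two branches by Lemma 1 so that all these events are nested. Then (1) gives $S^u\le S^w$ for every essential pair that splits at $v$.

Finally, any relation $u\le_R w$ in $\mathcal T_v$ is a chain of covering relations. Every intermediate word $c$ satisfies $u\preceq c\preceq w$ and therefore extends $v$. Each covering relation is thus a prefix pair, a pair within one branch, or an essential pair splitting at $v$. All three kinds hold. At $v=\emptyset$ we obtain a realization without defiers. ∎

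*Proof of Theorem 1(ii).* There are essential pairs $(u,w)$ and $(u',w')$ splitting at the same $v$ such that $u,u'$ are incomparable or $w,w'$ are incomparable. Below, $\uparrow$ denotes upward closure in $\mathcal T_{v0}$ and $\downarrow$ denotes downward closure in $\mathcal T_{v1}$. We apply Lemma 2.

Suppose that $u,u'$ are incomparable. Let $\mu_0$ give equal mass to $\uparrow\!u$ and $\uparrow\!u'$. Let $\mu_1$ give equal mass to $\mathcal T_{v1}$ and $\mathcal T_{v1}\setminus\downarrow\!\{w,w'\}$.

Condition (6) can fail only if $c$ lies above both $u$ and $u'$ while $d$ lies below one of $w,w'$, say $w$. Then $c\ne u$ by incomparability, so $u<_Rc<_Rw$. This is impossible because $(u,w)$ is essential. Hence (6) holds.

In every realization $\max(S^u,S^{u'})=1$, whereas $S^w=S^{w'}=0$ with probability $1/2$. Thus $\delta_R(G)\ge1/2$.

Suppose instead that $w,w'$ are incomparable. Let $\mu_0$ give equal mass to the empty set and $\uparrow\!\{u,u'\}$. Let $\mu_1$ give equal mass to $\mathcal T_{v1}\setminus\downarrow\!w$ and $\mathcal T_{v1}\setminus\downarrow\!w'$.

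A failure of (6) would put $d$ below both $w$ and $w'$, and $c$ above one of $u,u'$, say $u$. Then $u<_Rd<_Rw$, which is again impossible. In every realization $\min(S^w,S^{w'})=0$, whereas $S^u=S^{u'}=1$ with probability $1/2$. ∎

*Proof of Proposition 1.* Run the same induction with a different invariant: given $H^v$, all survival events in $\mathcal T_v$ are nested. For $c,d\in\mathcal T_{va}$, the invariant at $va$ gives
$$\mathbb P(S^c>S^d\mid H^{va})=\{s^c(H^{va})-s^d(H^{va})\}_+ .$$
By the sign condition, the events in each branch remain nested given only $H^v$. Lemma 1 nests the two branches together, which restores the invariant. Then (1) gives $S^u\le S^w$ for every pair in $R$ that splits at $v$. ∎

#### A.1.2 Proof of Theorem 2

Since (1) is necessary, we assume it throughout. Then $I_1\ge I_2\ge I_3$, $J_1\ge J_2\ge J_3$ and $I_k\le J_k$, and all $\Delta I_k$ and $\Delta J_k$ are nonnegative.

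Eliminating $t_2$ shows that $P_a$ projects onto the nonempty rectangle
$$\max(I_2,\,I_1+J_2-J_1)\le t_1\le\min(I_1,J_2),\qquad \max(I_3,\,I_2+J_3-J_2)\le t_3\le\min(I_2,J_3). \tag{7}$$
Likewise, $D$ projects onto $[0,\Delta I_1+\Delta J_2]\times[0,\Delta I_2+\Delta J_3]$, because $t_2=\Delta J_3$ is feasible over every point of that rectangle.

**Step 1: reduction to three numbers.** We claim that $G$ is compatible if and only if there are measurable selections $t^a(H^a)\in P_a$ with
$$\mathbb E[t^1\mid X_1]-\mathbb E[t^0\mid X_1]\in D\quad\text{a.s.} \tag{8}$$

For a patient who is monotone within branch $a$, define the *type* $\sigma_a$ to be $\dagger$ if $S^a=0$. Otherwise let $\sigma_a=(i,j)$, where
$$i=S^{a0}+S^{a01}+S^{a00},\qquad j=S^{a1}+S^{a11}+S^{a10},\qquad 0\le i\le j\le3.$$
Order types coordinatewise, with $\dagger$ at the bottom. A patient is monotone exactly when both branches are monotone and $\sigma_0\le\sigma_1$.

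Put $E_k=\{i\ge k\}$ and $F_k=\{j\ge k\}$. These are survival events, with probabilities $I_k$ and $J_k$ given $H^a$. Let $t_1,t_2,t_3$ be the conditional probabilities of $E_1\cap F_2$, $E_1\cap F_3$ and $E_2\cap F_3$. At a living history, inclusion–exclusion gives the law of the type:

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|
| $i=0$ | $1-J_1$ | $J_1-J_2-I_1+t_1$ | $J_2-J_3-t_1+t_2$ | $J_3-t_2$ |
| $i=1$ | | $I_1-t_1$ | $t_1-t_2+t_3-I_2$ | $t_2-t_3$ |
| $i=2$ | | | $I_2-t_3$ | $t_3-I_3$ |
| $i=3$ | | | | $I_3$ |

The entries are nonnegative exactly when $t\in P_a$. After death, $P_a=\{0\}$.

Conversely, every selection $t^a$ comes from a monotone realization of branch $a$. Each of $\mathcal T_{a0}$ and $\mathcal T_{a1}$ contains only one split pair, so the proof of Theorem 1(i) realizes it monotonically given $H^a$. Lemma 1 then couples the two so that $(i,j)$ follows the table.

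By (5) and Lemma 1, the two branches can be coupled with $\sigma_0\le\sigma_1$ exactly when, given $X_1$, each up-set of types is at least as likely in branch 1 as in branch 0.

A nontrivial up-set is generated by an antichain of pairs $(i,j)$. Incomparable pairs satisfy $i<i'\le j'<j$, so the antichains are ten singletons and five sets of size two. Seven of the resulting up-sets are the survival events $\{\sigma\ne\dagger\}$, $E_k$ and $F_k$, which (1) handles. The other eight are listed below.

| Up-sets | Probabilities |
|---|---|
| $E_1\cap F_2,\ \ E_1\cap F_3,\ \ E_2\cap F_3$ | $t_1,\ \ t_2,\ \ t_3$ |
| $E_1\cup F_2,\ \ E_1\cup F_3,\ \ E_2\cup F_3$ | $I_1+J_2-t_1,\ \ I_1+J_3-t_2,\ \ I_2+J_3-t_3$ |
| $F_3\cup(F_2\cap E_1),\ \ E_2\cup(E_1\cap F_3)$ | $J_3+t_1-t_2,\ \ I_2+t_2-t_3$ |

These eight comparisons are the eight inequalities defining $D$, which proves the claim.

**Step 2: separation.** For any linear form $\ell$, let $\Phi(\ell)=\Phi(\ell;X_1)$ be the left side of (2) minus its right side. Clearly (8) implies that, almost surely, $\Phi(\ell)\ge0$ for all $\ell$.

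For the converse, consider all variables
$$\kappa=\mathbb E[t^1\mid X_1]-\mathbb E[t^0\mid X_1]-\tau,$$
where $t^a\in P_a$ and $\tau\in D$ are measurable selections. Each set of selections is nonempty, closed, bounded and convex in $L^2$, hence weakly compact. The variables $\kappa$ therefore form a weakly compact convex set.

If this set misses $0$, separation gives a square-integrable form $\ell_{X_1}$ with $\mathbb E[\ell_{X_1}(\kappa)]<0$ for every $\kappa$. Selecting optimal vertices gives $\mathbb E[\Phi(\ell_{X_1};X_1)]<0$. So (8) is solvable whenever $\Phi\ge0$ almost surely.

**Step 3: fourteen forms suffice.** Up to sign, every constraint of $P_a$ or $D$ uses one of six forms: $t_1$, $t_3$, or $t_2-\alpha t_1-\beta t_3$ with $\alpha,\beta\in\{0,1\}$. Every edge of these polytopes has a direction annihilated by two of the six.

Cut the space of linear forms by all planes spanned by two of the six forms. Within an open cell, $\ell$ orients every edge in a fixed way, so the maximizing and minimizing vertices of each polytope do not change. Hence $\Phi$ is linear on each closed cell.

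To list the cells' extreme rays, view $t_2-\alpha t_1-\beta t_3$ as the point $(\alpha,\beta)$ of a projective plane. The six forms are the corners of the unit square and the horizontal and vertical points at infinity. The lines through two of them are the four sides, the two diagonals and the line at infinity. These seven lines meet in nine points: the six original points, the center $2t_2-t_1-t_3$, and the points $t_1\pm t_3$ at infinity.

The cells are therefore pointed cones generated by elements of $\Lambda$ and by the four forms $\pm t_1\pm t_3$. Because all the projections onto $(t_1,t_3)$ are rectangles,
$$\Phi(\pm t_1\pm t_3)=\Phi(\pm t_1)+\Phi(\pm t_3).$$
Thus $\Phi\ge0$ on $\Lambda$ implies $\Phi\ge0$ everywhere, which proves the equivalence.

**Step 4: no inequality is redundant.** For $I=(\tfrac12,\tfrac14,0)$ and $J=(1,\tfrac12,\tfrac14)$, the polytope $P_a$ is the tetrahedron $P^*$ with vertices
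$$(\tfrac14,0,0),\quad(\tfrac12,\tfrac14,0),\quad(\tfrac14,\tfrac14,\tfrac14),\quad(\tfrac12,\tfrac14,\tfrac14).$$
Its difference body $P^*-P^*$ is an affine image of the cuboctahedron, which has fourteen facets. Eight facets are parallel to faces of $P^*$ and have normals $\pm(t_2-\alpha t_1-\beta t_3)$ with $\alpha,\beta\in\{0,1\}$. Six are parallel to pairs of opposite edges and have normals $\pm t_1$, $\pm t_3$ and $\pm(2t_2-t_1-t_3)$. The facet normals are therefore exactly $\Lambda$. Choose a point $\rho$ that violates one prescribed facet inequality and no other.

Take no baseline covariates and no deaths at stage 1. In both arms, with probability $\varepsilon$, let $X_2$ take a value that gives the above $I$ and $J$, with no later covariates. Otherwise let $X_2$ be a type $(i,j)$ that determines all later survival, so that $P_a$ is a single point.

In arm 1, draw this type uniformly from the ten pairs. In arm 0, use the same margins but shift $t$ by $\varepsilon\rho/(1-\varepsilon)$ in the table of Step 1. For small $\varepsilon$ this is still a probability law.

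The resulting $G$ is stochastically monotone, and all $\Delta I_k$ and $\Delta J_k$ vanish. Hence $D=\{0\}$ and
$$\Phi(\ell)=\varepsilon\Big\{\max_{P^*-P^*}\ell-\ell(\rho)\Big\}.$$
This is negative for the prescribed $\ell\in\Lambda$ and for no other.

**Step 5: no early deaths.** If $I_1=J_1=1$, the constraints of $P_a$ force $t_1=J_2$ and $t_2=J_3$. Condition (8) then asks only that the interval of possible third coordinates meet $[0,\Delta I_2+\Delta J_3]$. This is (2) for $\ell=\mp t_3$. Substituting the endpoints from (7) gives (3) and (4). ∎

#### A.1.3 Proof of Theorem 3

Theorem 1 gives the value $0$ for $K\le2$ and the lower bound $1/2$ for $K=3$.

For the upper bound at $K=3$, choose any selections $t^a\in P_a$ and realize each branch monotonically as in Step 1 above. Let $\mu_a$ be the law of $\sigma_a$ given $X_1$.

By the list in Step 1, every up-set has the form $W=E\cup(E'\cap F)$ with $E\subseteq E'$. Here each of $E,E',F$ is a survival event, the empty set or the whole space. Put $g=(\mathbf 1_E+\mathbf 1_{E'}+\mathbf 1_F-1)/2$. Checking the six possible values of the indicators gives $g\le\mathbf 1_W\le g+\frac12$. By (1),
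$$\mu_0(W)\le\mu_0(g)+\tfrac12\le\mu_1(g)+\tfrac12\le\mu_1(W)+\tfrac12 .$$
Now (5) and Lemma 1 give a realization with defier probability at most $1/2$.

For $K\ge4$, consider the continuations $c_1=00$, $c_2=011$, $c_3=101$ and $c_4=110$ after the first treatment. They are pairwise incomparable under $\preceq$. Let $U$ be the set of continuations strictly above at least one of them. Then $U$ contains no $c_i$, and adding any of the $c_i$ to $U$ gives an up-set.

Apply Lemma 2 at $v=\emptyset$, identifying each branch with its continuations. Let $\mu_0$ give equal mass to $U\cup\{c_1,c_2\}$ and $U\cup\{c_3,c_4\}$. Let $\mu_1$ give equal mass to $U\cup\{c_1,c_3\}$ and $U\cup\{c_2,c_4\}$.

If $0c\preceq1d$, then $c\preceq d$, so $\mu_0(c\in B)=\mu_1(c\in B)\le\mu_1(d\in B)$. Thus (6) holds. However, neither possible value of $B_0$ is contained in either possible value of $B_1$. In every realization, each patient therefore has $S^{0c_i}=1$ and $S^{1c_i}=0$ for some $i$. ∎

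#### A.1.4 Proof of Theorem 4

**Construction.** Write a full sequence as $\alpha\beta c$, with $\alpha,\beta\in\{0,1\}^m$ and $c\in\{0,1\}^2$. Identify the settings $1,\dots,n$ with the words of length $m$ that have exactly $\lfloor m/2\rfloor$ ones. These words are pairwise incomparable.

Nobody dies before the last stage. The only covariate is $Z^{\alpha\beta}=(L,M)\in\{0,1\}^2$. When $\alpha$ and $\beta$ are both settings, it has law $b_{\alpha\beta}$. Set $L=0$ if $\alpha$ has fewer ones than a setting, and $L=1$ if it has more. Treat $M$ and $\beta$ in the same way. When only one of $\alpha,\beta$ is a setting, its coordinate has the corresponding margin of $b$.

Final survival is $0$, $L$, $M$ and $1$ for $c=00$, $01$, $10$ and $11$, respectively. This defines $G^b$, and the map $b\mapsto G^b$ is affine and injective.

The mean of $L$ is a nondecreasing function of $\alpha$ alone, and the mean of $M$ is a nondecreasing function of $\beta$ alone. This gives (1) for pairs that split before the covariate is measured. For pairs that split later, the inequality holds pointwise.

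**Compatibility and locality.** Suppose that $b$ is local. Extend $(L_i)$ and $(M_j)$ to all words of length $m$ by the constants above, and put $Z^{\alpha\beta}=(L_\alpha,M_\beta)$. Since settings are incomparable, $\alpha\mapsto L_\alpha$ and $\beta\mapsto M_\beta$ are nondecreasing for every patient. This realization has no defiers.

Conversely, take a realization without defiers. Define $L_i=S^{i\,0^m\,01}$ and $M_j=S^{0^m\,j\,10}$. Then $L_i\le S^{ij01}$, and both sides have the same mean, so they are equal almost surely. Likewise $M_j=S^{ij10}$. Hence $(L_i,M_j)=Z^{ij}\sim b_{ij}$, and $b$ is local.

**Parts (i) and (ii).** Let $\mathrm{COR}(n)$ be the convex hull of $\{xx^\top:x\in\{0,1\}^n\}$. Membership in this polytope is NP-complete (Pitowsky, 1991). Any polyhedron projecting onto it needs at least $1.5^{\,n}$ inequalities (Kaibel and Weltge, 2015).

For a symmetric matrix $q$, define $b(q)_{ij}$ by
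$$\mathbb P(L=1)=q_{ii},\qquad\mathbb P(M=1)=q_{jj},\qquad\mathbb P(L=M=1)=q_{ij}.$$
If some cell is negative, then $q\notin\mathrm{COR}(n)$. Otherwise $b(q)$ is a behavior. Its diagonal forces $L_i=M_i$ in any local model, so it is local exactly when $q\in\mathrm{COR}(n)$.

Consequently, the compatible laws have an affine section that is affinely isomorphic to $\mathrm{COR}(n)$. Taking a section adds only equations to a linear program, which proves (ii).

The table of $G^{b(q)}$ has $O(K2^K)$ entries, a number polynomial in $n$. An instance of any size can be padded with zeros to the next admissible $n$, which at most doubles its order. This proves NP-hardness.

For membership in NP, note that a table is compatible exactly when it is a convex combination of tables of deterministic monotone patients. By Carathéodory's theorem, at most one more patient is needed than there are table entries. These patients form a certificate that can be checked by linear programming.

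**Part (iii).** Take $q_{ii}=1/(n-1)$ and $q_{ij}=0$ for $i\ne j$. Since $n\ge3$, this gives a behavior. It is not local, because $n$ disjoint events cannot each have probability $1/(n-1)$.

Each pair in $R$ mentions at most four settings, so some setting $i_0$ is never mentioned. Choose one of the other $n-1$ settings uniformly. Put $L_i=M_i=1$ for that setting and $L_i=M_i=0$ for the remaining $i\ne i_0$. Use $Z^{\alpha\beta}=(L_\alpha,M_\beta)$ when $\alpha,\beta\ne i_0$, and draw all other $Z^{\alpha\beta}$ independently from their laws. This realizes $G^{b(q)}$ and satisfies every comparison in $R$.

**Part (iv).** Discard the members of the family that have probability zero, and label each remaining member by $(\alpha,\beta,L,M)$.

Any two members must share $\alpha$ and differ in $L$, or share $\beta$ and differ in $M$. Otherwise some deterministic values $(L_i)$ and $(M_j)$ would agree with both, and the monotone patient built from these values would have both trajectories.

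Pairs $(\alpha,\beta)$ that pairwise share a coordinate all share the same coordinate, say $\alpha$. The members with $L=l$ must then share $\beta$ and have distinct values of $M$. Their total probability is at most the probability that $L=l$ under $\alpha$. Summing over $l\in\{0,1\}$ gives the bound. ∎

### A.2 Technical details

#### A.2.1 Verification of Table 1

*All sequences.* Under $R_K$, the essential pairs are $(v0c,v1c)$. For $K\le2$, the possible continuations lie in the chain $0\preceq1\preceq\emptyset$, so $R_K$ is a ladder. For $K\ge3$, pad the pairs $(001,101)$ and $(010,110)$ with zeros to length $K$. They are essential and have incomparable lower words. This remains true when only final survival is compared.

*Start and never stop.* Splits occur only at $v=0^i$, and the upper words $v1^j$ form a chain. Any pair $(u,w)$ splitting there satisfies $u\preceq v01\cdots1\prec w$, where the middle word has length $|u|$. So the essential lower words are the words $v01\cdots1$, which also form a chain.

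*One episode, final survival.* At $v=0^i$, the upper words $w=v1^j0^l$ of length $K$ form a chain. Any lower word satisfies $u\preceq v01^{j-1}0^l\prec w$, so the essential lower words form a chain too. At $v=0^i1^j$ with $j\ge1$, there is one lower word, and the upper words form a chain.

*One episode, all comparisons.* The pairs $(00,10)$ and $(010,110)$ are essential, and $00$ and $010$ are incomparable.

*Last dose.* At each $v$, the words $v0^{j+1}$ form a chain of prefixes, and so do the words $v10^j$.

#### A.2.2 Positivity and strictly positive effects

Let $G$ be stochastically monotone with finite state spaces. Let $G^*$ have independent uniform covariates and survival probability $(1+a_k)/3$ at stage $k$. Put $G^\varepsilon=(1-\varepsilon)G+\varepsilon G^*$. For $\varepsilon>0$, every transition from a living history has positive probability under $G^\varepsilon$.

Condition (1) is equivalent to the linear inequalities
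$$G_u(H^v=h,\ S^u=1)\le G_w(H^v=h,\ S^w=1).$$
These are strict for $G^*$ at every living history $h$, and hence also for $G^\varepsilon$.

The joint laws of $(Z^u)$ form a compact set, and any limit of realizations of $G^\varepsilon$ as $\varepsilon\to0$ realizes $G$. Therefore $\liminf_{\varepsilon\to0}\delta_R(G^\varepsilon)\ge\delta_R(G)$.
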